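\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bh}{\bm{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Matrix-valued softmax is $1/2$-Lipschitz only for $p=2$:\\
Tight bounds across all Schatten norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

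\begin{document}
\maketitle

\begin{abstract}
Softmax has Lipschitz constant $1/2$ in every $\ell_p$ norm. We ask whether this remains true when each of the $n$ logits is a $d\times d$ Hermitian matrix and the outputs are positive matrices summing to the identity. This map is the entropy-regularized choice of a quantum measurement. We prove that its Lipschitz constant in the Frobenius norm is exactly $1/2$ for all $n\ge2$ and $d$, and that with two classes it is $1/2$ in every Schatten $p$-norm. With three or more classes, the constant is of order $d^{|1/p-1/2|}$, so it is unbounded for every $p\ne2$. The upper bound $\frac12d^{|1/p-1/2|}$ recovers the scalar theorem at $d=1$. For $n\ge5$ and $p\ne2$ we obtain the exact asymptotics $(\frac14+o(1))\,d^{|1/p-1/2|}$. For $n\ge3$ we also determine the constant between any two unitarily invariant norms, up to absolute factors. In particular, a dimension-free bound holds in such a norm if and only if the norm is equivalent to the Frobenius norm.
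\end{abstract}

\section{Introduction}

Softmax is the entropy-regularized best response to a vector of scores, which explains its role in classification, online learning and games. In some decision problems the scores are matrices. The basic example is quantum state discrimination \citep{holevo,ykl}. Given $H_1,\dots,H_n$ in the space $\Herm_d$ of Hermitian $d\times d$ matrices, one maximizes $\sum_i\tr(H_iE_i)$ over the set of measurements
\[
\Delta_{n,d}=\Big\{\bE\in\Herm_d^n:\ E_i\succeq0,\ \sum_iE_i=I\Big\}.
\]
We write $\Delta_{n,d}^\circ$ for the subset on which every $E_i$ is positive definite.

Adding the entropy $-\lambda^{-1}\sum_i\tr(E_i\log E_i)$ to the objective gives the \emph{matrix-valued softmax} $\sigma_\lambda:\Herm_d^n\to\Delta_{n,d}^\circ$,
\begin{equation}\label{eq:def}
\sigma_\lambda(\bH)_i=\exp(\lambda H_i-\Lambda),\qquad
\text{where $\Lambda\in\Herm_d$ solves }\sum_j\exp(\lambda H_j-\Lambda)=I.
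\end{equation}
For $d=1$ this is ordinary softmax and $\Lambda$ is the log-sum-exp. If the logits commute, it consists of $d$ separate copies of ordinary softmax. In general the normalizer $\Lambda$ is defined only implicitly and need not commute with any logit.

The scalar case is well understood. \citet{gao} bounded the $\ell_2$ Lipschitz constant of $\sigma_1$ by $1$, and \citet{alghamdi} lowered the bound to $1/2$. The closest work to ours is that of \citet{nair}, who proved that the constant equals $1/2$ in every $\ell_p$ norm. Later papers compute the local $\ell_\infty\to\ell_1$ constant \citep{emadi}, treat top-$k$ selection \citep{goldberg}, and derive stability thresholds on products of simplices \citep{wang}. These results all concern scalar logits.

It is natural to expect the independence of $p$ to persist for matrices, at least up to constants. Every Lipschitz function of one Hermitian matrix is Lipschitz in the Schatten $p$-norm for $1<p<\infty$, with a constant independent of $d$ \citep{potapov}. Moreover, the Gibbs map $H\mapsto e^H/\tr e^H$ of matrix multiplicative weights \citep{tsuda} is $1/2$-Lipschitz even in the operator norm (see Section~\ref{sec:main}). We know of no earlier analysis of the Lipschitz constants of \eqref{eq:def}, and we find that this expectation is false. Our contributions are the following.
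\begin{itemize}
\item We show that the constant is exactly $1/2$ if $p=2$ or $n=2$, and is always at most $\frac12d^{|1/p-1/2|}$.
\item We show that this exponent is attained for every $p$ as soon as $n\ge3$. For $n\ge5$ and $p\ne2$, the leading constant is $1/4$.
\item For $n\ge3$, we determine the constant between any two unitarily invariant norms up to absolute factors. We also derive a sharp Pinsker inequality for measurements and a convergence condition for games.
\end{itemize}

\section{Preliminaries}

Throughout, $n\ge2$ and $1\le p\le\infty$, and we set $1/p+1/p'=1$ and $\gamma=|1/p-1/2|$. Since $\sigma_\lambda(\bH)=\sigma_1(\lambda\bH)$, it suffices to study $\sigma_1$.

\begin{definition}[Norms on tuples]
A \emph{symmetric norm} $\Phi$ is a norm on finitely supported real sequences that is invariant under permutations and sign changes. For a tuple $\bX=(X_1,\dots,X_n)$ of matrices, $\Phi(\bX)$ is the value of $\Phi$ on the singular values of $X_1\oplus\dots\oplus X_n$. Taking $\Phi=\ell_p$ gives the Schatten norm $\|\bX\|_p$. The inner product is $\ip{\bX}{\bY}=\sum_i\tr(X_i^*Y_i)$.
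\end{definition}

These are the unitarily invariant norms. A symmetric norm is monotone in the absolute values of the entries, and $|\ip{\bX}{\bY}|\le\Phi(\bX)\Phi^*(\bY)$ for the dual norm $\Phi^*$ \citep[Ch.~IV]{bhatia}. We also use the noncommutative Riesz--Thorin theorem \citep{pisier}: a complex-linear map $\mathcal T$ on $(\mathbb C^{d\times d})^n$ satisfies
\begin{equation}\label{eq:rt}
\|\mathcal T\|_{p\to p}\le\|\mathcal T\|_{1\to1}^{2\gamma}\,\|\mathcal T\|_{2\to2}^{1-2\gamma},\qquad 1\le p\le2.
\end{equation}

\begin{definition}[Lipschitz constants]
$L_{\Phi\to\Psi}(n,d)$ is the least $L$ such that $\Psi(\sigma_1(\bH)-\sigma_1(\bH'))\le L\,\Phi(\bH-\bH')$ for all $\bH,\bH'\in\Herm_d^n$. We write $L_p(n,d)$ when $\Phi=\Psi=\ell_p$.
\end{definition}

For $E\succ0$, the derivative of the matrix exponential at $\log E$ is $\Omega_E(Z)=\int_0^1E^tZE^{1-t}\,dt$. In an eigenbasis of $E$ with eigenvalues $e_a$, it multiplies $Z_{ab}$ by the logarithmic mean
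\[
\mu(e_a,e_b)=\frac{e_a-e_b}{\log e_a-\log e_b}\le\frac{e_a+e_b}2,\qquad \mu(e,e)=e.
\]
Thus $\Omega_E$ is positive definite, and for every complex matrix $Z$,
\begin{equation}\label{eq:am}
\ip{Z}{\Omega_EZ}\le\tfrac12\tr\big(E(ZZ^*+Z^*Z)\big).
\end{equation}

\begin{definition}[Tangent space, energy and response]
For $\bE\in\Delta_{n,d}$, let
\[
T_{\bE}=\Big\{\bX\in\Herm_d^n:\ \sum_iX_i=0,\ \ran X_i\subseteq\ran E_i\Big\},\qquad
Q_{\bE}(\bX)=\sum_i\ip{X_i}{\Omega_{E_i}^{-1}X_i},
\]
where the $i$th term is computed on $\ran E_i$. For $\bh\in\Herm_d^n$, let $J_{\bE}\bh$ be the unique maximizer of $2\ip{\bh}{\bX}-Q_{\bE}(\bX)$ over $\bX\in T_{\bE}$.
\end{definition}

\begin{lemma}[Jacobian]\label{lem:jac}
The map $\sigma_1$ is well defined, smooth and onto $\Delta_{n,d}^\circ$. Its derivative at $\bH$ is $J_{\bE}$, where $\bE=\sigma_1(\bH)$. The complex-linear extension of $J_{\bE}$ is positive semidefinite, with
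\begin{equation}\label{eq:min}
\ip{\bh}{J_{\bE}\bh}=\min_{\Gamma\in\mathbb C^{d\times d}}\ \sum_i\ip{h_i-\Gamma}{\Omega_{E_i}(h_i-\Gamma)}.
\end{equation}
\end{lemma}

\citet{nair} showed that for $n>2$ and $1<p<\infty$ the scalar constant is approached only at the boundary of the simplex. Our lower bounds also come from the boundary, and the next lemma lets us work there directly.

\begin{lemma}[Lipschitz constant via boundary points]\label{lem:bd}
We have
\[
L_{\Phi\to\Psi}(n,d)=\sup_{\bE\in\Delta_{n,d}}\ \sup_{0\ne\bh\in\Herm_d^n}\frac{\Psi(J_{\bE}\bh)}{\Phi(\bh)}.
\]
This quantity is nondecreasing in $n$ and in $d$, and $L_p(n,d)=L_{p'}(n,d)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}.

\section{Main Results}\label{sec:main}

The Frobenius case rests on an inequality between two measurements.

\begin{proposition}[Square roots of measurements]\label{prop:sqrt}
For all $\bE,\bF\in\Delta_{n,d}$,
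\[
\sum_i\|E_i-F_i\|_2^2\le2\sum_i\|E_i^{1/2}-F_i^{1/2}\|_2^2.
\]
\end{proposition}

A term-by-term estimate gives only the factor $4$; the factor $2$ uses the normalization. For the next statement, put
\[
\kappa_d=\int_0^1d^{|t-1/2|}\,dt=\mu(1,\sqrt d),
\]
so that $\kappa_d\le\sqrt d$ and $\kappa_d=O(\sqrt d/\log d)$.

\begin{theorem}[Lipschitz constant of matrix-valued softmax]\label{thm:upper}
For all $n\ge2$, $d\ge1$ and $1\le p\le\infty$:
\begin{enumerate}
\item[(a)] $L_2(n,d)=1/2$;
\item[(b)] $L_p(2,d)=1/2$;
\item[(c)] $L_p(n,d)\le\min\big\{\tfrac12d^{\gamma},\ \tfrac14+\tfrac14(1+\sqrt d+\kappa_d)^{2\gamma}\big\}$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. At $d=1$, part (c) is the bound of \citet{nair}. To show that its dependence on $d$ is necessary, we make the Jacobian imitate one half of an orthogonal projection of rank one. Such a projection has norm $1$ for $p=2$, but can have large norm for any other $p$.

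\begin{proposition}[Rank-one projections as limits of Jacobians]\label{prop:proj}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] For all $c,w\in\R^r$ with $c\ne0$, and all symmetric norms $\Phi,\Psi$,
\[
\frac{|\ip cw|}{2\|c\|_2^2}\,\Psi(c,c,c,c)\le L_{\Phi\to\Psi}(3,4r)\,\Phi(w,w,w,w).
\]
\item[(b)] For $c=(c_1,1,\dots,1)\in\R^{3r}$ with $c_1>0$,
\[
L_p(5,3r)\ge\frac{\|c\|_p\|c\|_{p'}}{2\|c\|_2^2}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:proj}. Part (b) uses a measurement whose tangent space is a line. Part (a) uses the slow decay $\mu(1,\eta)\sim1/\log(1/\eta)$. By giving the third class exponentially small eigenvalues, we impose an adjustable quadratic penalty on transfers between the first two classes.

\begin{theorem}[Tightness]\label{thm:lower}
Let $p\ne2$. Then
\[
L_p(n,d)\ge\tfrac14\lfloor d/4\rfloor^{\gamma}\quad(n\ge3),\qquad
L_p(n,d)\ge\tfrac14\big(3\lfloor d/3\rfloor\big)^{\gamma}\quad(n\ge5).
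\]
Consequently $L_p(n,d)=\Theta(d^\gamma)$ for all $n\ge3$, and
\[
L_p(n,d)=\big(\tfrac14+o(1)\big)\,d^{\gamma}\qquad\text{as }d\to\infty,\text{ uniformly in }n\ge5.
\]
\end{theorem}

The same phenomenon occurs in every unitarily invariant norm. Let $a_d(\Phi)$ and $b_d(\Phi)$ be the maximum and the minimum of $\Phi$ on the Euclidean unit sphere of $\R^d$.

\begin{theorem}[All unitarily invariant norms]\label{thm:all}
For all symmetric norms $\Phi,\Psi$, all $n\ge3$ and all $d\ge1$,
\[
\frac1{256}\,\frac{a_d(\Psi)}{b_d(\Phi)}\le L_{\Phi\to\Psi}(n,d)\le3\,\frac{a_d(\Psi)}{b_d(\Phi)}.
\]
In particular, $\sup_dL_{\Phi\to\Phi}(n,d)<\infty$ if and only if $\Phi$ is equivalent to the $\ell_2$ norm.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:all} are proved in Appendix~\ref{app:lower}. All base points and perturbations in the lower bounds are real, so the results also hold for real symmetric logits.

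\begin{remark}
A scalar normalizer does not produce this growth. For $\rho=e^H/\tr e^H$ and $\rho'=e^{H'}/\tr e^{H'}$, the quantum Pinsker inequality gives
\[
\|\rho-\rho'\|_1^2\le\ip{H-H'}{\rho-\rho'}\le\|H-H'\|_\infty\|\rho-\rho'\|_1.
\]
Since $\rho-\rho'$ is traceless, it follows that $\|\rho-\rho'\|_\infty\le\frac12\|\rho-\rho'\|_1\le\frac12\|H-H'\|_\infty$.
\end{remark}

\section{Implications of the Matrix-Valued Bounds}

\subsection{Co-coercivity and a Pinsker inequality}

The regularity statement of \citet{gao}, with the constants of \citet{nair}, extends to matrices without loss in the Frobenius norm.

\begin{corollary}
For $\bH,\bH'\in\Herm_d^n$, $\bE\in\Delta_{n,d}$ and $\bF\in\Delta_{n,d}^\circ$,
\begin{align*}
\ip{\sigma_\lambda(\bH)-\sigma_\lambda(\bH')}{\bH-\bH'}&\ge\tfrac2\lambda\|\sigma_\lambda(\bH)-\sigma_\lambda(\bH')\|_2^2,\\
\sum_i\tr E_i(\log E_i-\log F_i)&\ge\|\bE-\bF\|_2^2.
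\end{align*}
Both constants are optimal for every $n$ and $d$.
\end{corollary}

\begin{proof}
The first inequality is \eqref{eq:coco} below, rescaled. On zero-sum tuples, $Q_{\bF}$ is the Hessian of $\sum_i\tr F_i\log F_i$ and $J_{\bF}$ is its inverse. Theorem~\ref{thm:upper}(a) therefore gives $Q_{\bF}(\bX)\ge2\|\bX\|_2^2$ throughout $\Delta_{n,d}^\circ$. The second inequality follows from Taylor's formula and continuity in $\bE$. A larger constant in either inequality would force $L_2(n,d)<1/2$.
\end{proof}

\subsection{Robustness of regularized state discrimination}

Suppose that the state $\rho_i$ occurs with probability $\pi_i$, and put $H_i=\pi_i\rho_i$. The measurement $\sigma_\lambda(\bH)$ identifies the state with probability within $(d\log n)/\lambda$ of the optimum. For $n\ge3$, Theorem~\ref{thm:all} shows that the Lipschitz constant of $\sigma_\lambda$ from the Schatten $p$-norm to the Schatten $q$-norm has order
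\[
\lambda\,d^{(1/2-1/p)_++(1/q-1/2)_+}.
\]
It is thus $O(\lambda)$ uniformly in $d$ exactly when $p\le2\le q$.

Restricting the inputs to ensembles does not give a better bound valid for all $\lambda$. Given any $\bH$, take $s$ large and $\lambda=\sum_i\tr(H_i+sI)$. The matrices $(H_i+sI)/\lambda$ form a full-rank ensemble whose image under $\sigma_\lambda$ is $\sigma_1(\bH)$. The perturbations used for Proposition~\ref{prop:proj}(a) are traceless, so they are admissible directions at this ensemble.

\subsection{Zero-sum games with measurements as strategies}

Consider the payoff $\ip{\bE}{\mathcal A\bF}$, where $\mathcal A$ is linear and both players choose measurements. The analogue of the double-softmax iteration studied by \citet{nair} is
\[
\bF\leftarrow\sigma_{1/\tau}\big(\mathcal A^*\sigma_{1/\tau}(-\mathcal A\bF)\big).
\]
By Theorem~\ref{thm:upper}(a), its Frobenius Lipschitz constant is at most $\|\mathcal A\|_{2\to2}^2/(4\tau^2)$. Hence it converges linearly to a unique fixed point whenever $\tau>\|\mathcal A\|_{2\to2}/2$, as in the scalar case.

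\section{Validation on a Two-Dimensional Example}

We report no numerical experiments, but the failure of the constant $1/2$ can be checked by hand for $2\times2$ matrices. For $a,b\in(0,1)$, let $u_\pm=(1,\pm a)^\top$ and $v_\pm=(\pm b,1)^\top$. Then
\[
\bE=(\alpha u_+u_+^\top,\ \alpha u_-u_-^\top,\ \beta v_+v_+^\top,\ \beta v_-v_-^\top),\qquad
\alpha=\frac{1-b^2}{2(1-a^2b^2)},\quad\beta=\frac{1-a^2}{2(1-a^2b^2)},
\]
belongs to $\Delta_{4,2}$. Its tangent space is spanned by
\[
\bX=(b\,u_+u_+^\top,\ -b\,u_-u_-^\top,\ -a\,v_+v_+^\top,\ a\,v_-v_-^\top).
\]
Whenever $T_{\bE}=\R\bX$, the definition of $J_{\bE}$ and Lemma~\ref{lem:bd} give
\begin{equation}\label{eq:line}
J_{\bE}\bh=\frac{\ip{\bX}{\bh}}{Q_{\bE}(\bX)}\,\bX,\qquad
L_p(n,d)\ge\frac{\|\bX\|_p\|\bX\|_{p'}}{Q_{\bE}(\bX)}.
\end{equation}
Here $Q_{\bE}(\bX)=2b^2(1+a^2)/\alpha+2a^2(1+b^2)/\beta$. Taking $b=(1+\sqrt2)a$ and $a\to0$ yields
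\[
L_p(4,2)\ge\frac{\|c\|_p\|c\|_{p'}}{2\|c\|_2^2},\qquad c=(1+\sqrt2,\,1).
\]
H\"older's inequality is strict for this $c$ unless $p=2$. Hence $L_p(4,2)>1/2$ for every $p\ne2$. For instance, $L_1(4,2)\ge(1+\sqrt2)/4>0.6$.

\section*{Conclusion}

For matrix logits, the constant $1/2$ survives in the Frobenius norm and for two classes. With three or more classes, the Lipschitz constant in a unitarily invariant norm is comparable to the distortion $a_d/b_d$ of that norm from the Euclidean one. Two questions remain open. We have not determined the leading constant for $n=3$ or $n=4$. Our lower bounds also let $\lambda\|\bH\|_\infty$ tend to infinity, and we do not know the growth in $d$ when this quantity is bounded.

\subsubsection*{Broader Impact Statement}
This work is theoretical. It shows that robustness certificates derived for scalar softmax should not be transferred to matrix logits without checking the norm.

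\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:jac} and~\ref{lem:bd}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:jac}]
The function $\Lambda\mapsto\tr\Lambda+\sum_i\tr e^{H_i-\Lambda}$ is at least $\tr H_1+\tr(e^Y-Y)$ with $Y=H_1-\Lambda$, so it is coercive. With $E_i=e^{H_i-\Lambda}$, its gradient is $I-\sum_iE_i$ and its Hessian is $\sum_i\Omega_{E_i}\succ0$. Hence \eqref{eq:def} has a unique solution, which is smooth in $\bH$ by the implicit function theorem. Surjectivity follows by taking $H_i=\log E_i$.

The derivative in direction $\bh$ is $X_i=\Omega_{E_i}(h_i-\Gamma)$, where $\Gamma$ is determined by $\sum_iX_i=0$. These are the Lagrange conditions for the problem defining $J_{\bE}\bh$. Writing $\Omega=\bigoplus_i\Omega_{E_i}$ and $\iota\Gamma=(\Gamma,\dots,\Gamma)$, we get
\[
J_{\bE}=\Omega-\Omega\iota(\iota^*\Omega\iota)^{-1}\iota^*\Omega.
\]
This formula also gives the complex-linear extension. Completing the square in $\Gamma$ yields \eqref{eq:min}.
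\end{proof}

We will use the following elementary fact about penalties twice.

\begin{lemma}\label{lem:pen}
On a finite-dimensional real inner product space, let $q_t(x)=\sum_j\omega_j(t)|\varphi_j(x)|^2$, with finitely many fixed real-linear maps $\varphi_j$ into $\mathbb C$ and weights $\omega_j(t)\ge0$. Suppose that $q_t(x)\ge\|x\|^2$ and $\omega_j(t)\to\omega_j\in[0,\infty]$. Let
\[
\mathcal N=\{x:\ \varphi_j(x)=0\text{ whenever }\omega_j=\infty\},\qquad
q(x)=\sum_{\omega_j<\infty}\omega_j|\varphi_j(x)|^2.
\]
Then the maximizer $x_t$ of $2\ip hx-q_t(x)$ converges to the maximizer of $2\ip hx-q(x)$ over $\mathcal N$.
\end{lemma}

\begin{proof}
In terms of the associated bilinear form, $q_t(x_t,y)=\ip hy$ for all $y$. Taking $y=x_t$ shows that $\|x_t\|\le\|h\|$ and $q_t(x_t)\le\|h\|^2$. Every limit point $x$ therefore lies in $\mathcal N$. For $y\in\mathcal N$, the terms of $q_t(x_t,y)$ with $\omega_j=\infty$ vanish, so $q(x,y)=\ip hy$. Since $q\ge\|\cdot\|^2$ on $\mathcal N$, these equations determine $x$.
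\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bd}]
The Lipschitz constant of a smooth map on a vector space is the supremum of the norms of its derivatives. This proves the formula with $\Delta_{n,d}^\circ$ in place of $\Delta_{n,d}$. Since $J_{\bE}$ is self-adjoint, it also gives $L_p=L_{p'}$.

For $\bE\in\Delta_{n,d}$, put $E_i^\eps=(1-\eps)E_i+\eps I/n$. In fixed eigenbases of the $E_i$, the form $Q_{\bE^\eps}$ gives the entry $(X_i)_{ab}$ the weight $1/\mu(e_{ia}^\eps,e_{ib}^\eps)\ge1$. As $\eps\to0$, this weight tends to $1/\mu(e_{ia},e_{ib})$ if both eigenvalues of $E_i$ are positive, and to $\infty$ otherwise. Lemma~\ref{lem:pen}, applied on the space of zero-sum tuples, gives $J_{\bE^\eps}\bh\to J_{\bE}\bh$. Boundary points therefore do not change the supremum.

Finally, appending the class $E_{n+1}=0$, or replacing $\bE$ by $(E_1\oplus1,E_2\oplus0,\dots,E_n\oplus0)$, only pads the elements of $T_{\bE}$ with zeros and preserves their energy. This proves monotonicity.
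\end{proof}

\subsection{Proofs of Proposition~\ref{prop:sqrt} and Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
We combine Naimark's dilation with a standard comparison of subspace distances \citep[cf.][]{vu}. Stack the matrices $E_i^{1/2}$ into an $nd\times d$ matrix $V$, and the matrices $F_i^{1/2}$ into $W$. Then $V^*V=W^*W=I$, and expanding the squares gives
\[
2\|V-W\|_2^2-\|VV^*-WW^*\|_2^2=2\|I-V^*W\|_2^2\ge0.
\]
The diagonal blocks of $VV^*-WW^*$ are the matrices $E_i-F_i$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $(n,d)=(2,1)$, the Jacobian at $(\frac12,\frac12)$ has eigenvalue $1/2$. By monotonicity, $L_p(n,d)\ge1/2$ always. It remains to prove the upper bounds.

\smallskip\noindent\textbf{(a)}
For $e,f>0$, Cauchy--Schwarz applied to $\int_f^ex^{-1/2}dx$ gives $(\log e-\log f)(e-f)\ge4(\sqrt e-\sqrt f)^2$. If $E,F\succ0$ have orthonormal eigenpairs $(e_a,u_a)$ and $(f_b,v_b)$, then for real functions $g,k$,
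\[
\ip{g(E)-g(F)}{k(E)-k(F)}=\sum_{a,b}|u_a^*v_b|^2\big(g(e_a)-g(f_b)\big)\big(k(e_a)-k(f_b)\big).
\]
As in Klein's inequality, it follows that $\ip{\log E-\log F}{E-F}\ge4\|E^{1/2}-F^{1/2}\|_2^2$.

Let $\bE=\sigma_1(\bH)$ and $\bF=\sigma_1(\bH')$. The normalizers drop out of the next line because $\sum_i(E_i-F_i)=0$. Using Proposition~\ref{prop:sqrt},
\begin{equation}\label{eq:coco}
\ip{\bH-\bH'}{\bE-\bF}=\sum_i\ip{\log E_i-\log F_i}{E_i-F_i}\ge2\|\bE-\bF\|_2^2.
\end{equation}
Cauchy--Schwarz finishes the proof.

\smallskip\noindent\textbf{(b)}
When $n=2$, we have $\log E_1-\log(I-E_1)=H_1-H_2$. Thus $E_1=f(H_1-H_2)$ with $f(x)=1/(1+e^{-x})$. We apply the classical Fourier argument for operator Lipschitz functions \citep{peller}. The logistic density satisfies
\[
f'(x)=\int_\R e^{\mathrm itx}\,\nu(t)\,dt,\qquad
\nu(t)=\frac{t}{2\sinh\pi t}\ge0,\qquad\int_\R\nu=f'(0)=\frac14.
\]
Hence $f(A)-f(B)=\int(\mathrm it)^{-1}(e^{\mathrm itA}-e^{\mathrm itB})\,\nu(t)\,dt$. Duhamel's formula gives $\|e^{\mathrm itA}-e^{\mathrm itB}\|_p\le|t|\,\|A-B\|_p$, so $\|f(A)-f(B)\|_p\le\frac14\|A-B\|_p$. A change $\bh$ of the logits therefore changes the output by at most
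\[
2^{1/p}\cdot\tfrac14\|h_1-h_2\|_p\le2^{1/p}\cdot\tfrac14\cdot2^{1/p'}\|\bh\|_p=\tfrac12\|\bh\|_p.
\]

\smallskip\noindent\textbf{(c)}
Fix $\bE\in\Delta_{n,d}^\circ$ and let $J$ be the complex-linear extension of $J_{\bE}$. We first show that
\begin{equation}\label{eq:one}
\|J\|_{1\to1}\le\tfrac14(\sqrt d+\kappa_d).
\end{equation}
By convexity and duality, it suffices to bound $\operatorname{Re}\ip{\bU}{J\bh}$ when $\|\bU\|_\infty\le1$ and $\bh$ has a single nonzero component $R=\phi\psi^*$, with $\phi,\psi$ unit vectors. Let $\beta>0$. Positivity of $J$, followed by \eqref{eq:min} with $\Gamma=\beta R$, gives
\[
8\beta\operatorname{Re}\ip{\bU}{J\bh}\le\ip{\bU+2\beta\bh}{J(\bU+2\beta\bh)}
\le\sum_i\ip{U_i\pm\beta R}{\Omega_{E_i}(U_i\pm\beta R)},
\]
with the plus sign at the nonzero component of $\bh$ and the minus sign elsewhere. By \eqref{eq:am} and $\sum_iE_i=I$,
\begin{equation}\label{eq:U}
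\sum_i\ip{U_i}{\Omega_{E_i}U_i}\le d,\qquad\sum_i\ip{R}{\Omega_{E_i}R}\le1.
\end{equation}
The cross terms sum to at most
\[
2\beta\sum_i\|\Omega_{E_i}R\|_1\le2\beta\int_0^1\sum_i\|E_i^t\phi\|_2\,\|E_i^{1-t}\psi\|_2\,dt.
\]
For $t\le1/2$, Jensen's inequality gives $\|E_i^t\phi\|_2\le(\phi^*E_i\phi)^t$. We also have $\|E_i^{1-t}\psi\|_2\le(\tr E_i)^{1/2-t}(\psi^*E_i\psi)^{1/2}$. The exponents $t$, $1/2-t$ and $1/2$ sum to one, so H\"older's inequality bounds the integrand by $d^{1/2-t}$. The case $t\ge1/2$ is symmetric. Thus
\[
8\beta\operatorname{Re}\ip{\bU}{J\bh}\le d+\beta^2+2\beta\kappa_d,
\]
and $\beta=\sqrt d$ gives \eqref{eq:one}.

Since $L_p=L_{p'}$, assume $p\le2$. By (a) and Lemma~\ref{lem:jac}, the eigenvalues of $J$ lie in $[0,\frac12]$. Applying \eqref{eq:rt} to $J$, with $\|J\|_{1\to1}\le\sqrt d/2$, gives the first bound. For the second, apply \eqref{eq:rt} to $4J-\mathrm{Id}$. Its $2\to2$ norm is at most $1$ and its $1\to1$ norm is at most $1+\sqrt d+\kappa_d$. The triangle inequality then gives the claim.
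\end{proof}

\subsection{Proof of Proposition~\ref{prop:proj}}\label{app:proj}

Both constructions use the following observation. Let $G$ have full column rank and let $E=\frac12GG^*$. The Hermitian matrices with range in $\ran E$ are exactly those of the form $GZG^*$ with $Z$ Hermitian. Put $P=(G^*G)^{1/2}$. By the polar decomposition of $G$,
\begin{equation}\label{eq:half}
\ip{GZG^*}{\Omega_E^{-1}(GZG^*)}=\ip{PZP}{\Omega_{P^2/2}^{-1}(PZP)}\longrightarrow2\|Z\|_2^2
\qquad\text{as }G^*G\to I,
\end{equation}
uniformly for bounded $Z$.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:proj}(a).}
Put $m=2r$. For $Z\in\Herm_m$ write $[Z]=(Z\oplus0,\,-Z\oplus0,\,0)\in\Herm_{2m}^3$. Fix $W\in\Herm_m$ and consider the closed set
\[
\mathcal C_W=\Big\{Z\in\Herm_m:\ \tfrac12\Psi([Z])\le L_{\Phi\to\Psi}(3,2m)\,\Phi([W])\Big\}.
\]
We produce elements of $\mathcal C_W$ by three successive limits.

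\smallskip\noindent\emph{Step 1: a two-sided penalty.}
Let $A,K$ be real positive definite $m\times m$ matrices. We claim that the maximizer $Z_{A,K}$ of
\begin{equation}\label{eq:AK}
2\ip WZ-\|Z\|_2^2-\tr(AZKZ),\qquad Z\in\Herm_m,
\end{equation}
lies in $\mathcal C_W$. This objective is strictly concave, since $\tr(AZKZ)=\|A^{1/2}ZK^{1/2}\|_2^2$.

For small $\eps>0$, set
\[
N=\exp\Big(-\frac{K}{2\eps^2}\Big),\qquad C=(I-N)^{1/2},\qquad B=A^{1/2},\qquad
G_\pm=\begin{pmatrix}C\\ \pm\eps B\end{pmatrix},
\]
and define
\[
\bE=\big(\tfrac12G_+G_+^*,\ \ \tfrac12G_-G_-^*,\ \ N\oplus(I-\eps^2A)\big).
\]
Since $E_1+E_2=C^2\oplus\eps^2A$, we have $\bE\in\Delta_{3,2m}$. Since $E_3\succ0$, the tangent space consists of all zero-sum tuples with $X_1=G_+Z_1G_+^*$ and $X_2=G_-Z_2G_-^*$.

Let $S=I\oplus(-I)$. The isometry $\bX\mapsto(SX_2S,SX_1S,SX_3S)$ fixes $\bE$ and preserves $T_{\bE}$ and $Q_{\bE}$, so it commutes with $J_{\bE}$. It interchanges $Z_1$ and $Z_2$, and it sends $[W]$ to $-[W]$. Hence $J_{\bE}[W]$ has $Z_2=-Z_1$, that is, it has the form
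\[
\bX(Z)=\left(G_+ZG_+^*,\ \ -G_-ZG_-^*,\ \ -2\eps\begin{pmatrix}0&CZB\\ BZC&0\end{pmatrix}\right).
\]
As $\eps\to0$, we have $C\to I$ and $\bX(Z)\to[Z]$. By \eqref{eq:half}, the energy of the first two components tends to $4\|Z\|_2^2$. Let $(\alpha_a,x_a)$ and $(k_b,y_b)$ be orthonormal eigenpairs of $A$ and $K$. The energy of the third component is
\[
\sum_{a,b}\frac{8\eps^2\,|x_a^*BZCy_b|^2}{\mu\big(1-\eps^2\alpha_a,\ e^{-k_b/(2\eps^2)}\big)}
\ \longrightarrow\ 4\sum_{a,b}k_b\,|x_a^*BZy_b|^2=4\tr(AZKZ).
\]
Therefore, as quadratic polynomials in $Z$,
\[
2\ip{[W]}{\bX(Z)}-Q_{\bE}(\bX(Z))\ \longrightarrow\ 4\ip WZ-4\|Z\|_2^2-4\tr(AZKZ).
\]
The limit is strictly concave with maximizer $\frac12Z_{A,K}$, so $J_{\bE}[W]\to\frac12[Z_{A,K}]$. The claim follows from Lemma~\ref{lem:bd}.

\smallskip\noindent\emph{Step 2: spans of rank-one matrices.}
Let $u_1,\dots,u_m$ be any basis of $\R^m$, not necessarily orthogonal, and let $\xi_1,\dots,\xi_m$ be its dual basis. Take
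\[
A=\sum_at^{2a-1}\xi_a\xi_a^\top,\qquad K=\sum_bt^{-2b}\xi_b\xi_b^\top,
\qquad\text{so that}\quad\tr(AZKZ)=\sum_{a,b}t^{2(a-b)-1}|\xi_a^\top Z\xi_b|^2.
\]
As $t\to\infty$, the weights tend to $\infty$ for $a>b$ and to $0$ for $a\le b$. A Hermitian $Z$ with $\xi_a^\top Z\xi_b=0$ for all $a>b$ satisfies the same equation for all $a\ne b$. Such matrices form the real span of $u_1u_1^\top,\dots,u_mu_m^\top$. By Lemma~\ref{lem:pen} applied to \eqref{eq:AK}, $Z_{A,K}$ converges to the orthogonal projection of $W$ onto this span. That projection therefore lies in $\mathcal C_W$.

\smallskip\noindent\emph{Step 3: a direction with prescribed singular values.}
By continuity, we may assume that $D=\Diag(c)$ is invertible. Let $f_1,\dots,f_r$ be the standard basis of $\R^r$, and let $v_1,\dots,v_r$ be an orthonormal basis with $v_1=r^{-1/2}(1,\dots,1)^\top$. For $\delta>0$, apply Step 2 to the basis
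\[
u_k=\begin{pmatrix}f_k\\0\end{pmatrix},\qquad
u_k'=\begin{pmatrix}v_k\\ \delta Dv_k\end{pmatrix},\qquad k=1,\dots,r,
\]
of $\R^{2r}$. The corresponding span has a basis consisting of the matrices $u_ku_k^\top$ for $k\ge1$, the matrices $u_k'u_k'^\top$ for $k\ge2$, and
\[
F_\delta=\frac1\delta\sum_{k=1}^r\big(u_k'u_k'^\top-u_ku_k^\top\big)
=\begin{pmatrix}0&D\\ D&\delta D^2\end{pmatrix}.
\]
As $\delta\to0$, these tend to $f_kf_k^\top\oplus0$, to $v_kv_k^\top\oplus0$, and to $F_0$.

The limits are linearly independent. Indeed, $F_0$ is orthogonal to the others. If $\sum_{k\ge1}s_kf_kf_k^\top=\sum_{k\ge2}s_k'v_kv_k^\top$, then applying both sides to $v_1$ gives $s=0$, and hence $s'=0$. The orthogonal projections therefore converge to the projection $\Pi$ onto the span of the limits, and $\Pi W\in\mathcal C_W$.

Now choose
\[
W=\begin{pmatrix}0&\Diag(w)\\ \Diag(w)&0\end{pmatrix}.
\]
It is orthogonal to all the limits except possibly $F_0$, so $\Pi W=\ip cw\,F_0/\|c\|_2^2$. Apart from zeros, the singular values of $[W]$ are the numbers $|w_k|$ and those of $[F_0]$ are the numbers $|c_k|$, each repeated four times. The statement $\Pi W\in\mathcal C_W$ is thus the required inequality.\qed

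\medskip\noindent\textbf{Proof of Proposition~\ref{prop:proj}(b).}
Let $D=\Diag(c_1,1,\dots,1)\in\R^{r\times r}$. Choose real symmetric matrices $N_1,N_2$ such that $N_1$ is diagonal with distinct entries and all off-diagonal entries of $N_2$ are nonzero. Only scalar matrices commute with both. Put $Y_j=D^{1/2}N_jD^{1/2}$ and, in $r\times r$ blocks,
\[
G_1=\begin{pmatrix}I\\0\\0\end{pmatrix},\quad
G_2=\begin{pmatrix}I\\ \eps Y_1D^{-1}\\ \eps Y_2D^{-1}\end{pmatrix},\quad
G_3=\begin{pmatrix}\eps I\\ I\\0\end{pmatrix},\quad
G_4=\begin{pmatrix}\eps I\\0\\ I\end{pmatrix},\quad
G_5=\begin{pmatrix}0&0\\ I&0\\0&I\end{pmatrix}.
\]
The matrix $M=\frac12\sum_iG_iG_i^*$ tends to $I$ as $\eps\to0$. For small $\eps>0$, put $\widehat G_i=M^{-1/2}G_i$ and $E_i=\frac12\widehat G_i\widehat G_i^*$. Then $\bE\in\Delta_{5,3r}$, and $T_{\bE}$ consists of the tuples $X_i=\widehat G_iZ_i\widehat G_i^*$ with Hermitian $Z_i$ satisfying $\sum_iG_iZ_iG_i^*=0$.

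The upper-left $r\times r$ block of this equation determines $Z_1$ from $Z_2,Z_3,Z_4$. The lower-right $2r\times2r$ block likewise determines $Z_5$. The remaining blocks say that
\[
Z_3=-Y_1D^{-1}Z_2,\qquad Z_4=-Y_2D^{-1}Z_2.
\]
Write $Z_2=D^{1/2}\widetilde ZD^{1/2}$. Then $Y_jD^{-1}Z_2=D^{1/2}N_j\widetilde ZD^{1/2}$, which is Hermitian exactly when $\widetilde Z$ commutes with $N_j$. Hence $\widetilde Z$ is scalar, and $T_{\bE}$ is a line. It is spanned by the tuple $\bX$ with
\[
(Z_1,\dots,Z_5)=(-D,\ D,\ -Y_1,\ -Y_2,\ Y_1\oplus Y_2)+O(\eps^2).
\]
Let $\eps\to0$, so that $\widehat G_i^*\widehat G_i\to I$, and put $Y=D\oplus Y_1\oplus Y_2$. Then $\|\bX\|_p\to2^{1/p}\|Y\|_p$ for every $p$, and $Q_{\bE}(\bX)\to4\|Y\|_2^2$ by \eqref{eq:half}. So \eqref{eq:line} gives
\[
L_p(5,3r)\ge\frac{\|Y\|_p\|Y\|_{p'}}{2\|Y\|_2^2}.
\]
Finally, $N_1$ and $N_2$ can be chosen arbitrarily close to $D^{-1}$, and then $Y\to\Diag(c)$.\qed

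\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:all}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $L_p=L_{p'}$, assume $p<2$. The vector $c=(\sqrt{k+1},1,\dots,1)\in\R^k$ satisfies
\[
\|c\|_2^2=2k,\qquad\|c\|_p\ge k^{1/p},\qquad\|c\|_{p'}\ge c_1\ge\sqrt k.
\]
With $k=r$ and $w=(1,0,\dots,0)$, Proposition~\ref{prop:proj}(a) gives $L_p(3,4r)\ge\frac14r^\gamma$. With $k=3r$, part (b) gives $L_p(5,3r)\ge\frac14(3r)^\gamma$. Monotonicity in $n$ and $d$ yields the two lower bounds. The remaining assertions follow from Theorem~\ref{thm:upper}(c), since $\kappa_d=o(\sqrt d)$ and $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\textbf{Upper bound.}
Let $\bE\in\Delta_{n,d}^\circ$, $\bX=J_{\bE}\bh$ and $q=Q_{\bE}(\bX)=\ip{\bh}{\bX}$. Since $0\preceq J_{\bE}\preceq\frac12\mathrm{Id}$, we have $\|\bX\|_2^2\le q/2$. If $\|\bU\|_\infty\le1$, then Cauchy--Schwarz and \eqref{eq:U} give $|\ip{\bU}{\bX}|^2\le dq$. Thus $\|\bX\|_1^2\le dq$.

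We use a standard decomposition from compressed sensing \citep[see, e.g.,][]{plan}. Sort the singular values of $\bX$ in decreasing order and split them into blocks $s^{(1)},\dots,s^{(n)}$ of length $d$. For $j\ge2$ we have $\|s^{(j)}\|_2\le\|s^{(j-1)}\|_1/\sqrt d$. Hence, with $\theta=1+2^{-1/2}$,
\[
\Psi(\bX)\le a_d(\Psi)\sum_j\|s^{(j)}\|_2
\le a_d(\Psi)\Big(\|\bX\|_2+\frac{\|\bX\|_1}{\sqrt d}\Big)\le\theta\,a_d(\Psi)\sqrt q.
\]
The same estimate applies to $\Phi^*$, and $a_d(\Phi^*)=1/b_d(\Phi)$. Therefore
\[
q\le\Phi(\bh)\,\Phi^*(\bX)\le\theta\,\Phi(\bh)\sqrt q/b_d(\Phi).
\]
Combining the two displays gives $\Psi(\bX)\le\theta^2\,\Phi(\bh)\,a_d(\Psi)/b_d(\Phi)$, and $\theta^2<3$.

\smallskip\noindent\textbf{Lower bound.}
Write $\rho_s=a_s(\Psi)/b_s(\Phi)$, which is nondecreasing in $s$. Splitting a vector into $k$ blocks shows that $a_{ks}\le\sqrt k\,a_s$ and $b_{ks}\ge b_s/\sqrt k$. Hence $\rho_{ks}\le k\rho_s$.

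For $(n,d)=(2,1)$, the Jacobian at $(\frac12,\frac12)$ maps $(1,0)$ to $(\frac14,-\frac14)$. By monotonicity, $L_{\Phi\to\Psi}(n,d)\ge\rho_1/4\ge\rho_d/(4d)$. This settles the case $d<8$.

For $d\ge8$, put $s=\lfloor d/8\rfloor$, so that $8s\le d\le16s$. Choose Euclidean unit vectors $x,y\in\R^s$ with $\Phi(x)=b_s(\Phi)$ and $\Psi(y)=a_s(\Psi)$. Apply Proposition~\ref{prop:proj}(a) with $r=2s$, $c=(x,y)$ and $w=(x,0)$. Its left side is at least $a_s(\Psi)/4$, while $\Phi(w,w,w,w)\le4b_s(\Phi)$. Therefore
\[
L_{\Phi\to\Psi}(n,d)\ge L_{\Phi\to\Psi}(3,8s)\ge\frac{\rho_s}{16}\ge\frac{\rho_d}{256}.
\]

For the last assertion, $a_d(\Phi)$ is nondecreasing and $b_d(\Phi)$ is nonincreasing in $d$. Their ratio is bounded exactly when $\sup_da_d(\Phi)<\infty$ and $\inf_db_d(\Phi)>0$, which is equivalence to the $\ell_2$ norm.
\end{proof}

\end{document}
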